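# BregFlow: Sharp Suboptimality Bounds for Hard-Constrained Flow-Matching Sampling via Bregman Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hard-constrained sampling from a flow-matching model can be posed as a trajectory optimization problem. Li, Alim, and Azizan replace this problem by one-step subproblems built from the posterior mean, and they bound the resulting suboptimality. Their bound contains a term that survives even for a perfect terminal-state estimator, and it assumes that the optimal trajectory satisfies every proxy constraint. We show that both features are intrinsic to their scheme, and we remove both by replacing its quadratic penalty with the Bregman divergence of the posterior-mean map. For Lipschitz, curl-free velocity fields with strongly monotone posterior means, any closed constraint set, and any nonnegative cost, the new scheme has gap at most $2\delta\sqrt{2\lambda\mathcal J^*}+O(\lambda\delta^2+\mathcal J^*/N)$ on $N$ uniform steps. Here $\mathcal J^*$ is the optimal value, $\lambda$ is the control weight, and $\delta$ is a norm of the consistency errors of the estimator. Small curl adds an explicit term. We prove that the leading term is optimal, including the constant $2$, among all deterministic schemes that look at most one step ahead. For convex costs and constraints, the gap is quadratic in the variation of the velocity along nominal trajectories, again with a matching lower bound.

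**Index Terms.** Flow matching, constrained sampling, model predictive control, Bregman divergence, minimax regret.

## I. Introduction

Flow-matching models [2], [3] generate a sample by integrating a learned velocity field. When the sample must satisfy a hard constraint, one can add a control to that field and ask for the cheapest control that makes the terminal state feasible. This formulation underlies HardFlow [1]. The full problem couples all sampling steps, so HardFlow solves one subproblem per step and lets the posterior mean stand in for the terminal state.

The main theorem of [1] bounds the loss caused by this decomposition:
$$
\text{gap}\le 2\sum_{i=1}^{N-1}\left(L_C\varepsilon_i+\Gamma_i\Delta_i\right). \tag{1}
$$
Here $L_C$ is the Lipschitz constant of the cost, $\Delta_i$ is the step size, and $\varepsilon_i$ measures how far the predicted terminal state moves during one uncontrolled step.

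This guarantee has two limitations. First, $\sum_i\Gamma_i\Delta_i$ stays of constant order even when all $\varepsilon_i$ vanish and the grid is refined. Second, (1) assumes that the optimal trajectory has a feasible terminal prediction at every step. An optimal control usually spreads its correction over time, so this assumption can fail in the simplest constrained problems. The gap can then grow linearly in $N$.

Both limitations arise because the proxy ignores the control that can still be applied later. For a straight, curl-free flow, the least continuous-time energy needed to reach a terminal point is a Bregman divergence of the current posterior-mean map. We use this divergence as the proxy and quantify what happens when the flow is curved, has curl, and is discretized. Our contributions are as follows.

- We give a scheme, BregFlow, with one $d$-variable subproblem per step. Its suboptimality bound (Theorem 1) has no $\Gamma_i$ term, makes no assumption on the optimal trajectory, and requires neither convexity nor a Lipschitz cost.
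- For convex costs and constraints, we prove a second-order bound that still allows nonlinear dynamics (Theorem 2).
- We prove lower bounds for every scheme with one step of lookahead (Theorem 3). They match the leading term of Theorem 1 with its constant, and they match the order of Theorem 2.
- For the original scheme, we sharpen (1) under its own hypotheses and extend it to the case where the assumption on the optimal trajectory fails (Proposition 2).

Theorems 1 and 2 use structural assumptions on the model that (1) does not need. These are stated in Section VI and discussed in Section VIII.

## II. Related Work

We first review guarantees for receding-horizon sampling, and then the sources of the ideas we use.

**Receding-horizon sampling.** The closest result is (1). ConicFlow [4] optimizes over a window of $H$ steps and proves a gap of order $(N-H)/N$. It assumes affine dynamics, a convex Lipschitz cost, and convex constraints with a Slater margin, and the bound vanishes only when the window covers almost the whole horizon. MPC-Flow [5] is optimal when it solves the entire remaining problem or is given the exact value function. Its single-step variant uses the same state update as ours with a Euclidean penalty. Section VII shows that this penalty leaves a constant gap even on straight flows. Table I compares the bounds.

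**Table I.** Suboptimality bounds relative to the full-horizon problem.

| Method | Model | Cost and constraint | Variables per step | Gap |
|---|---|---|---|---|
| Li et al. [1] | Lipschitz estimator | Lipschitz cost; optimum obeys all proxy constraints | $d$ | $2\sum_i(L_C\varepsilon_i+\Gamma_i\Delta_i)$ |
| Khalafi et al. [4] | Affine | Convex, Lipschitz, Slater | $Hd$ | $O((N-H)/N)$ |
| Theorem 1 | Nonlinear, monotone estimator, curl-free | Nonnegative cost; closed set | $d$ | $2\delta\sqrt{2\lambda\mathcal J^*}+O(\lambda\delta^2+\mathcal J^*/N)$ |

**Optimal control for guidance.** Huang et al. [6] show that greedy flow-map guidance approximates the optimal feedback to second order when the guidance is weak. They do not treat hard constraints. TOCFlow [7] freezes the metric induced by the flow and derives a proximal step for penalized constraints. Pandey et al. [8] steer a sampler by perturbing the input of the network, which our subproblem also does.

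**Straight flows and convex duality.** Kornilov et al. [9] showed that, for a straight flow generated by a convex potential, the flow-matching loss along a segment is a Fenchel–Young gap; see also [10]. That identity suggests our proxy. The verification argument is a discrete version of Hilbert's invariant integral and the Weierstrass excess function [11]. The divergence is due to Bregman [12], and the use of one-step residuals follows [1]. What is new here is the scheme, its analysis under curvature, curl, and discretization, and the lower bounds.

## III. Background

We use the scheduler $X_t=tX_1+(1-t)X_0$, as in all experiments of [1]. Fix a grid $0=t_0<\dots<t_N=1$, and put $\Delta_i=t_{i+1}-t_i$ and $\tau_i=1-t_i$. Let $v_i:\mathbb R^d\to\mathbb R^d$ be the learned velocity at time $t_i$. The Euler step and the posterior-mean estimator are
$$
\Psi_i(x)=x+\Delta_iv_i(x),\qquad M_i(x)=x+\tau_iv_i(x),
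$$
so that $M_N=\mathrm{id}$. The one-step consistency error is
$$
\varepsilon_i=\sup_x\left|M_{i+1}(\Psi_i(x))-M_i(x)\right|=\tau_{i+1}\sup_x\left|v_{i+1}(\Psi_i(x))-v_i(x)\right|.
$$
It vanishes when nominal trajectories have constant velocity, and $\varepsilon_{N-1}=0$ always. Remark 2 localizes the supremum.

We write $|\cdot|$ for the Euclidean and operator norms, and $\|u\|^2=\sum_i\Delta_i|u_i|^2$ for a sequence $u=(u_i)_{i=0}^{N-1}$. The line integral of a vector field $F$ along a curve $c$ is $\int_cF=\int_0^1\langle F(c(s)),\dot c(s)\rangle\,ds$. The oriented segment from $a$ to $b$ is $[a,b]$.

## IV. Problem Formulation

Let $\mathcal S=\{x:h(x)\le0\}$ be nonempty and closed, let $C$ be a cost, and let $\lambda>0$.

**Problem 1 (Full-horizon formulation).** Given $x_0$, solve
$$
\min_u\ \mathcal J(u):=C(x_N)+\frac\lambda2\|u\|^2\quad\text{s.t.}\quad x_{i+1}=\Psi_i(x_i)+\Delta_iu_i,\quad x_N\in\mathcal S .
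$$

We denote an optimal control, its states, and its value by $u^*$, $x_i^*$, and $\mathcal J^*$. As in [1], all problems are assumed to have minimizers and to be solved globally.

**Problem 2 (Receding-horizon formulation, greedy [1, Problem 3]).** For $i=0,\dots,N-1$, choose $u_i$ to minimize
$$
C(M_{i+1}(x_{i+1}))+\frac\lambda2\Delta_i|u_i|^2\quad\text{s.t.}\quad x_{i+1}=\Psi_i(x_i)+\Delta_iu_i\in\widehat{\mathcal S}_{i+1},
$$
where $\widehat{\mathcal S}_i=\{x:M_i(x)\in\mathcal S\}$.

The bound (1) concerns Problem 2 and rests on three hypotheses.

- **(H1)** $C$ is $L_C$-Lipschitz on $\mathcal S$, and $M_i$ is $L_{M,i}$-Lipschitz. We write $c_i=L_CL_{M,i+1}$.
- **(H2)** For $1\le i\le N-1$, every state in $\widehat{\mathcal S}_i$ can be sent into $\widehat{\mathcal S}_{i+1}$ by a control of norm at most $\kappa_i$.
- **(H3)** The optimal successor state for Problem 1 at step $i$ lies in $\widehat{\mathcal S}_{i+1}$.

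In (1), $\Gamma_i=\max\{c_i^2/(2\lambda),\ \lambda\kappa_i^2/2+c_i\kappa_i\}$. The supremum defining $\varepsilon_i$ is taken there over $\widehat{\mathcal S}_i$, which contains the $i$-th states of both trajectories by (H3).

## V. Algorithm Design

In this section we construct a proxy for the remaining control energy. Suppose that $M_i$ is bijective. For a state $x$ and a target $y$, define
$$
U_i(x,y)=\frac1{\tau_i}\int_{[z,x]}(M_i-y),\qquad z=M_i^{-1}(y). \tag{2}
$$
If $M_i=\nabla\psi_i$ with $\psi_i$ convex, then
$$
\tau_iU_i(x,y)=\psi_i(x)-\psi_i(z)-\langle\nabla\psi_i(z),x-z\rangle=\psi_i(x)+\psi_i^*(y)-\langle x,y\rangle, \tag{3}
$$
where $\psi_i^*$ is the convex conjugate. This is the Bregman divergence of $\psi_i$. Definition (2) does not require a potential to exist.

**Algorithm 1 (BregFlow).** Given $x_0$, do the following for $i=0,\dots,N-1$, and output $x_N$.

1. Solve
$$
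z_i\in\operatorname*{argmin}_{z:\ h(M_i(z))\le0}\ C(M_i(z))+\frac\lambda{\tau_i}\int_{[z,x_i]}\big(M_i-M_i(z)\big). \tag{4}
$$
2. Set $y_i=M_i(z_i)$ and $x_{i+1}=x_i+\frac{\Delta_i}{\tau_i}(y_i-x_i)$.

Equivalently, $y_i$ minimizes
$$
F_i(x_i,y):=C(y)+\lambda U_i(x_i,y)
$$
over $y\in\mathcal S$, and the control is $u_i=(y_i-M_i(x_i))/\tau_i$. Like the subproblem of Problem 2, (4) has $d$ variables and uses the model at a single time. The proxy constraint now falls on the auxiliary point $z_i$, so the state may approach feasibility gradually.

**Proposition 1.** The output of Algorithm 1 satisfies $h(x_N)\le0$.

Indeed, $\Delta_{N-1}=\tau_{N-1}$, so $x_N=y_{N-1}\in\mathcal S$.

## VI. Theoretical Analysis

We give the two upper bounds, then the lower bounds, and finally return to Problem 2. The proofs are in Appendix A.

**Assumption 1.** For $0\le i\le N-1$, the field $v_i$ is continuously differentiable and $L$-Lipschitz, and there is $\mu_i>0$ with
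$$
\langle M_i(x)-M_i(z),x-z\rangle\ge\mu_i|x-z|^2\quad\text{for all }x,z.
$$
The grid satisfies $\Delta_i\le\tau_{i+1}$ for $i\le N-2$, as the uniform grid does.

A continuous strongly monotone map is bijective, so (2) is well defined. Let $\omega_i=\sup_x|Dv_i(x)-Dv_i(x)^\top|$ be the size of the curl, and set
$$
\ell=L\max_i\Delta_i,\qquad \nu=\max_i\frac{\tau_i\omega_i}{\mu_i},\qquad \chi=\max_i\frac{\tau_iL}{\mu_i},\qquad \gamma=\ell+(1+\chi)\nu .
$$
For a curl-free field on the uniform grid, $\gamma=L/N$. We measure the consistency errors by
$$
e_i=\frac{\varepsilon_i}{\mu_{i+1}\Delta_i}\quad(i\le N-2),\qquad e_{N-1}=0,\qquad \delta=\|e\| .
$$
A control of norm at most $e_i$ suffices to hold the terminal prediction fixed during step $i$. If $\varepsilon_i=O(\Delta_i)$ and the $\mu_i$ are bounded below, then $\delta$ is bounded uniformly in $N$.

The key step is that $U_i$ nearly satisfies the Bellman equation.

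**Lemma 1.** Let Assumption 1 hold with $\gamma\le1/8$. For $x,y,u\in\mathbb R^d$, put $x'=\Psi_i(x)+\Delta_iu$ and $w=(y-M_i(x))/\tau_i$. If $i=N-1$, assume $x'=y$ and set $U_N(y,y)=0$. Define
$$
R=\frac{\Delta_i}2|u|^2+U_{i+1}(x',y)-U_i(x,y),\qquad \rho_i(u)=e_i|u|+2\gamma|u|^2+7e_i^2 .
$$
Then $R\ge-\Delta_i\rho_i(u)$. If $u=w$, then also $R\le\Delta_i\rho_i(u)$.

**Theorem 1.** Let Assumption 1 hold with $\gamma\le1/8$, and let $u$ be the control produced by Algorithm 1. Every feasible control $u'$ for Problem 1 satisfies
$$
\mathcal J(u)-\mathcal J(u')\le\lambda\Big[\delta\big(\|u\|+\|u'\|\big)+2\gamma\big(\|u\|^2+\|u'\|^2\big)+14\delta^2\Big]. \tag{5}
$$
If $C\ge0$ on $\mathcal S$, then
$$
0\le\mathcal J(u)-\mathcal J^*\le2\delta\sqrt{2\lambda\mathcal J^*}+40\gamma\mathcal J^*+75\lambda\delta^2 . \tag{6}
$$
If instead $C$ is $L_C$-Lipschitz on $\mathcal S$, then (5) can be combined with
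$$
\|u\|\le2\|u^*\|+10\big(\delta+L_C\exp(L)/\lambda\big).
$$

Any cost that is bounded below can be shifted so that (6) applies. The constraint set may be nonconvex, disconnected, or discrete.

**Remark 1 (The assumptions).** To pass from Problem 2 to HardFlow, [1, Theorem 3] assumes that $\mathrm{id}-t_iM_i$ is $r_i$-Lipschitz with $r_i<1$ for $i\ge1$. Where this holds, it gives strong monotonicity with $\mu_i=(1-r_i)/t_i$.

The curl vanishes for two standard families of exact models.

- For a standard Gaussian source independent of the data, differentiating the posterior mean gives $DM_i(x)=t_i\tau_i^{-2}\operatorname{Cov}(X_1\mid X_{t_i}=x)$. This matrix is symmetric and positive semidefinite. If the data law is a convolution with $\mathcal N(0,s^2I)$, the law of total covariance gives $\mu_i=t_is^2/(\tau_i^2+t_i^2s^2)$ for $i\ge1$. The degenerate index $i=0$ is handled in Remark 3.
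- For an optimal-transport flow whose Brenier map is $C^1$ and bi-Lipschitz, $\nu=\delta=0$. On a uniform grid with $N\ge8L$, the right-hand side of (6) is then $40L\mathcal J^*/N$, whereas (1) retains its $\Gamma_i$ term.

**Remark 2 (Localization and inexact solves).** The proof of Lemma 1 uses $|M_{i+1}-M_i\circ\Psi_i^{-1}|\le\varepsilon_i$ only on the segment $[\Psi_i(M_i^{-1}(y)),x']$. Theorem 1 therefore needs this bound on just two segments per step, one for each trajectory. If $y_i\in\mathcal S$ minimizes $F_i(x_i,\cdot)$ only up to an additive error, the same proof adds the sum of these errors to (5).

**Remark 3 (Delayed activation).** Suppose that strong monotonicity holds only for $i\ge n$. Set $u_i=0$ for $i<n$, start Algorithm 1 at step $n$, and compute $\gamma$ and $\delta$ over $i\ge n$. Then (6) holds with $\mathcal J^*$ replaced throughout the upper bound on $\mathcal J(u)$ by
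$$
\Big(1+(1+L)^2\exp(2Lt_n)\,t_n/\tau_n\Big)\mathcal J^* .
$$
Skipping the first step of a uniform grid thus costs a relative error of $O(1/N)$.

Next, we show that convexity removes the first-order term. Define
$$
A=\sum_{i=0}^{N-2}\frac{\varepsilon_i}{\tau_{i+1}},\qquad \mu=\min_i\mu_i,\qquad K=1+L .
$$
The quantity $A$ bounds the total variation of the velocity along a nominal trajectory.

**Theorem 2.** Let Assumption 1 hold with $\nu=0$ and $\ell\le1/8$. If $C$ and $\mathcal S$ are convex, then Algorithm 1 satisfies
$$
\mathcal J(u)-\mathcal J^*\le2\lambda K(1+1/\mu)^2A^2+2\lambda\ell\big(\|u\|^2+\|u^*\|^2\big). \tag{7}
$$

**Remark 4 (Solving the convex subproblem).** In the setting of Theorem 2, Tseng's splitting method [13] solves (4) without line integrals or derivatives of the network. Starting from $p=0$, repeat
$$
r\leftarrow M_i(x_i-p)+Kp,\qquad y\leftarrow\operatorname*{argmin}_{y\in\mathcal S}\ C(y)+\frac{\lambda}{2K\tau_i}|y-r|^2,\qquad p\leftarrow\frac{r-y}K .
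$$
Each iteration uses one network evaluation and one subproblem of the type solved by HardFlow. The iterates $y$ are feasible and converge to $y_i$ at the linear rate $1-\mu_i/K$.

We now turn to lower bounds. Call a scheme *causal* if it always returns $x_N\in\mathcal S$ and its control $u_i$ depends on the model only through the maps $v_0,\dots,v_{i+1}$ and the constants $L$, $(\mu_j)$, $(\varepsilon_j)$. It may evaluate these maps everywhere and use unlimited computation. Problem 2, HardFlow, per-step projection, and Algorithm 1 are all causal.

**Theorem 3.** Fix a deterministic causal scheme, and take $d=1$, $x_0=0$, $C=0$, and the uniform grid.

(a) Let $\sigma,\delta,\mathcal J^*>0$. Put $L=\max\{\sigma,1/\sigma\}-1$ and $\eta=(1+L)^2/N$, and suppose that $4\delta\sqrt{\lambda/(2\mathcal J^*)}+2\eta<1$. There is an instance that satisfies Assumption 1 with $\nu=0$ and $\mu_i=\sigma/(\tau_i+\sigma t_i)$, has these values of $L$, $\delta$, and $\mathcal J^*$, and on which
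$$
\mathcal J(u)-\mathcal J^*\ge(1-2\eta)\,2\delta\sqrt{2\lambda\mathcal J^*}-8\lambda\delta^2 . \tag{8}
$$

(b) Let $A>0$ and let $N\ge4$ be even. There is an instance with $\mathcal S=\{0\}$, $L=0$, and this value of $A$ on which $\mathcal J(u)-\mathcal J^*\ge\lambda A^2/32$.

For randomized causal schemes, half of each bound holds in expectation.

By (6) and (8), the best worst-case gap of a deterministic causal scheme on curl-free models is $2\delta\sqrt{2\lambda\mathcal J^*}+O(\lambda\delta^2)$ as $N\to\infty$, and Algorithm 1 attains it. Since $\sigma$ is arbitrary, the weights $1/\mu_{i+1}$ in $\delta$ cannot be dropped. For $L=0$ and convex data, the best worst-case gap lies between $\lambda A^2/32$ and $8\lambda A^2$.

Finally, we sharpen (1) for the original scheme. This result does not use Assumption 1. It holds for any estimators with $M_N=\mathrm{id}$, and hence for any scheduler.

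**Proposition 2.** Assume (H1) and (H2), and let $u^{\rm g}$ solve Problem 2. Suppose only that $\varepsilon_i$ bounds the consistency error at the $i$-th states of $u^{\rm g}$ and $u^*$. Then
$$
\mathcal J(u^{\rm g})-\mathcal J^*\le\Xi+\sum_{i=1}^{N-1}\Big(2L_C\varepsilon_i+\frac{(\lambda\kappa_i+c_i)^2}{2\lambda}\Delta_i\Big). \tag{9}
$$
Here $\Xi=0$ if $x_1^*\in\widehat{\mathcal S}_1$. Otherwise $\Xi=(\lambda\kappa_0+c_0)^2\Delta_0/(2\lambda)$, with $\kappa_0=\operatorname{dist}(\Psi_0(x_0),\widehat{\mathcal S}_1)/\Delta_0$.

The coefficient of $\Delta_i$ in (9) is the sum of the two quantities whose maximum is $\Gamma_i$. Hence (9) implies (1) under (H3).

## VII. Examples

Three examples show that the constant-order terms reflect the behavior of the earlier schemes. In all three, $d=1$, $x_0=0$, the grid is uniform, and every $\varepsilon_i$ is zero.

### A. An Active Constraint

Let $v_i=0$, $C=0$, and $\mathcal S=[1,\infty)$. The optimal control is $u_i^*=1$, so $\mathcal J^*=\lambda/2$. Problem 2 jumps to $1$ in the first step and has gap $\lambda(N-1)/2$, close to the value $\Xi=\lambda N/2$ in (9). The right-hand side of (1) can be made arbitrarily small here, so (1) fails without (H3).

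The gap of HardFlow itself also diverges. Its update is $1-x_{i+1}=\tau_{i+1}(1-x_i)$. For $n=\lceil\sqrt N\rceil$ this gives $x_n\ge1-\exp(-1/2)>1/3$, and so $\|u\|^2\ge x_n^2N/n\ge\sqrt N/18$.

Algorithm 1 is exactly optimal, by (5) with $\delta=\gamma=0$.

### B. A Cost That Is Flat Near the Start

Let $v_i=0$, $\mathcal S=\mathbb R$, and $C(x)=-L_C\max\{x-a,0\}$ with $a>L_C/(2\lambda N)$. Every nonzero move $s$ has $C(s)+\lambda Ns^2/2>0$, so Problem 2 never moves. The constant control $L_C/\lambda$ has value at most $L_Ca-L_C^2/(2\lambda)$.

As $a\downarrow L_C/(2\lambda N)$, the gap therefore approaches $(1-1/N)L_C^2/(2\lambda)$, which is exactly the bound (9) with $\kappa_i=0$. Algorithm 1 is again optimal.

### C. A Euclidean Penalty over the Remaining Horizon

Let $M_i(x)=\mu_ix$ with $\mu_i=\sigma/(\tau_i+\sigma t_i)$ and $0<\sigma\ne1$. Let $C(x)=-x$ and $\mathcal S=\mathbb R$. Then $x_N=\sum_i\Delta_i\mu_{i+1}u_i$, and so $u_i^*=\mu_{i+1}/\lambda$.

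Replacing $U_i(x,y)$ by $|y-M_i(x)|^2/(2\tau_i)$ gives the single-step scheme of [5]. It plays $u_i=1/\lambda$ and has gap $\sum_i\Delta_i(1-\mu_{i+1})^2/(2\lambda)$, which tends to a positive limit. The gap of Algorithm 1 is $O(1/N)$ by Theorem 1.

## VIII. Limitations and Future Work

First, Theorems 1 and 2 concern a modified scheme and the linear scheduler. They need a Lipschitz velocity, strongly monotone estimators, and small or zero curl. In the full generality of (1), our improvement is only Proposition 2. We do not know the optimal dependence on the curl.

Second, the bounds are small when the flow is nearly straight, which need not be the case under independent coupling. Theorem 3 is a worst-case statement over velocity fields. It does not exclude better bounds for particular data distributions, or for schemes that query the model at later times.

Third, like (1), Theorem 1 relies on globally solved subproblems, which can be hard in the nonconvex case. We have not evaluated the scheme experimentally.

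## IX. Conclusion

The one-step decomposition of [1] has a gap that persists for a perfect terminal-state estimator and can diverge under an active constraint. Pricing the remaining control by the Bregman divergence of the estimator removes both effects under Assumption 1 when the field is curl-free. The remaining error is optimal to first order among causal schemes, and it is of second order for convex problems.

## Appendix A. Proofs for Theoretical Results

### A. Proof of Lemma 1

We use two facts about a $C^1$ field $F$ with $|DF-DF^\top|\le\Omega$. By Stokes' theorem, its circulation around a triangle is at most $\Omega/2$ times the product of any two side lengths. Also, for $C^1$ curves $c^0,c^1$ with common endpoints,
$$
\Big|\int_{c^1}F-\int_{c^0}F\Big|\le\Omega\int_0^1|c^1-c^0|\max\{|\dot c^0|,|\dot c^1|\}\,ds. \tag{10}
$$
To see (10), put $c^r=(1-r)c^0+rc^1$. Integration by parts gives
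$$
\frac d{dr}\int_{c^r}F=\int_0^1\big\langle(DF-DF^\top)(c^r)\,(c^1-c^0),\,\dot c^r\big\rangle\,ds .
$$

In the rest of the proof we drop the index $i$, mark quantities at step $i+1$ with a prime, and put $z=M^{-1}(y)$ and $q=|u-w|$.

**The last step.** For $i=N-1$ we have $\tau=\Delta$ and $M(z)-M(x)=\Delta u$. Since $M-\mathrm{id}$ is $\ell$-Lipschitz,
$$
(1-\ell)|x-z|^2\le2\Delta U_i(x,y)\le(1+\ell)|x-z|^2,
$$
$$
(1-\ell)|x-z|\le\Delta|u|\le(1+\ell)|x-z| .
$$
For $\ell\le1/8$, both $\frac{1-\ell}{(1+\ell)^2}$ and $\frac{1+\ell}{(1-\ell)^2}$ lie within $4\ell$ of $1$. Hence
$$
|R|\le2\ell\Delta|u|^2 , \tag{11}
$$
which proves the lemma for $i=N-1$. From now on $i\le N-2$.

**Step 1: straight continuation.** Since $\ell<1$, the map $\Psi$ is a $C^1$ diffeomorphism. Define
$$
\tilde v=v\circ\Psi^{-1},\qquad \tilde M=M\circ\Psi^{-1}=\mathrm{id}+\tau'\tilde v .
$$
The field $\tilde v$ is $L/(1-\ell)$-Lipschitz. With $B=Dv$ and $P=I+\Delta B$, we have
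$$
BP^{-1}-P^{-\top}B^\top=P^{-\top}(B-B^\top)P^{-1},
$$
so $|D\tilde M-D\tilde M^\top|\le\tau'\omega/(1-\ell)^2$. Put
$$
\bar z=\Psi(z),\qquad \bar x=\Psi(x),\qquad \tilde U=\frac1{\tau'}\int_{[\bar z,x']}(\tilde M-y).
$$

We first integrate $\tilde M-y$ along $\Psi([z,x])$ followed by $[\bar x,x']$. Since $\Psi=\frac{\tau'}\tau\mathrm{id}+\frac\Delta\tau M$,
$$
\int_{\Psi([z,x])}(\tilde M-y)=\tau'U_i(x,y)+\frac\Delta{2\tau}|M(x)-y|^2=\tau'U_i(x,y)+\frac{\Delta\tau}2|w|^2 .
$$
On the second piece,
$$
\tilde M(\bar x+s\Delta u)-y=-\tau w+s\Delta u+\tau'\big(\tilde v(\bar x+s\Delta u)-\tilde v(\bar x)\big), \tag{12}
$$
and therefore
$$
\Big|\int_{[\bar x,x']}(\tilde M-y)+\Delta\tau\langle w,u\rangle-\frac{\Delta^2}2|u|^2\Big|\le\frac47\tau'\ell\Delta|u|^2 .
$$

Next we deform this path into $[\bar z,x']$. We use $|x-z|\le\tau|w|/\mu_i$ and $(1+\ell)/(1-\ell)^2\le3/2$.

At parameter $s$, the curve $\Psi([z,x])$ and the segment $[\bar z,\bar x]$ are at distance at most $2s(1-s)\Delta L|x-z|$. Both have speed at most $(1+\ell)|x-z|$. By (10), their integrals differ by at most $\frac12\tau'\Delta\nu\chi|w|^2$. The circulation around the triangle $\bar z,\bar x,x'$ is at most $\frac34\tau'\Delta\nu|w||u|$.

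Divide by $\tau'$ and use $\Delta+\Delta^2/\tau'=\Delta\tau/\tau'$ to obtain
$$
\Big|\frac\Delta2|u|^2+\tilde U-U_i(x,y)-\frac{\Delta\tau}{2\tau'}q^2\Big|\le\Delta\Big(\frac47\ell|u|^2+\frac{\nu\chi}2|w|^2+\frac{3\nu}4|w||u|\Big). \tag{13}
$$
Since $|w|^2\le2|u|^2+2q^2$ and $|w||u|\le\frac32|u|^2+\frac12q^2$, the right-hand side is at most $\Delta\gamma(\frac98|u|^2+q^2)$.

**Step 2: the true next estimator.** By definition, $|M'-\tilde M|\le\varepsilon$. Let $z'=(M')^{-1}(y)$. Since $\tilde M(\bar z)=y$, strong monotonicity gives
$$
|z'-\bar z|\le\varepsilon/\mu'=\Delta e. \tag{14}
$$
We compare $\tau'U_{i+1}(x',y)=\int_{[z',x']}(M'-y)$ with the integral along the path through $\bar z$. There are three contributions.

- By monotonicity, $0\le\int_{[z',\bar z]}(M'-y)\le\langle M'(\bar z)-y,\bar z-z'\rangle\le\varepsilon\Delta e$.
- The integral over $[\bar z,x']$ differs from $\tau'\tilde U$ by at most $\varepsilon|x'-\bar z|$.
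- The curl of $M'$ is at most $\nu\mu'$, so the circulation around the triangle $z',\bar z,x'$ is at most $\frac\nu2\varepsilon|x'-\bar z|$.

Apply (12) with $s=1$, using $-\tau w+\Delta u=-\tau'u+\tau(u-w)$ and $\tau\le2\tau'$. This gives
$$
\mu'|x'-\bar z|\le|\tilde M(x')-y|+2\varepsilon\le\tau'\Big(\frac{|u|}{1-\ell}+2q\Big)+2\varepsilon .
$$
Moreover, $\mu'\le1+\tau'L$ and $\Delta\le\tau'$ imply $\varepsilon/\tau'\le(1+\ell)e\le\frac98e$. Altogether,
$$
\begin{aligned}
\frac{|U_{i+1}(x',y)-\tilde U|}\Delta&\le\frac98e^2+\Big(1+\frac\nu2\Big)e\Big(\frac{|u|}{1-\ell}+2q+\frac94e\Big)\\
&\le\Big(1+\frac87\gamma\Big)e|u|+\frac{17}8eq+\frac{225}{64}e^2 .
\end{aligned}
$$

**Step 3: conclusion.** We have $\frac87\gamma e|u|\le\frac47\gamma|u|^2+\frac1{14}e^2$ and $\frac{17}8eq\le\frac38q^2+\frac{289}{96}e^2$. Adding the estimates of Steps 1 and 2 yields
$$
\Big|R-\frac{\Delta\tau}{2\tau'}q^2\Big|\le\Delta\Big(e|u|+2\gamma|u|^2+7e^2+\frac12q^2\Big).
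$$
The lower bound on $R$ follows from $\tau\ge\tau'$. The upper bound is the case $q=0$. ∎

### B. Proof of Theorem 1

Put $y_N=y_{N-1}=x_N$. The target $y_i$ is still admissible at step $i+1$, and the algorithm plays $u_i=w$. Lemma 1 therefore gives
$$
F_{i+1}(x_{i+1},y_{i+1})\le F_{i+1}(x_{i+1},y_i)\le F_i(x_i,y_i)-\frac\lambda2\Delta_i|u_i|^2+\lambda\Delta_i\rho_i(u_i).
$$
Summing over $i$,
$$
\mathcal J(u)\le F_0(x_0,y_0)+\lambda\sum_i\Delta_i\rho_i(u_i).
$$
Now let $y'\in\mathcal S$ be the terminal state of $u'$. Apply the lower bound of Lemma 1 along the trajectory of $u'$ with the fixed target $y'$:
$$
\mathcal J(u')\ge F_0(x_0,y')-\lambda\sum_i\Delta_i\rho_i(u_i').
$$
We have $F_0(x_0,y_0)\le F_0(x_0,y')$. By Cauchy–Schwarz, $\sum_i\Delta_i\rho_i(u_i)\le\delta\|u\|+2\gamma\|u\|^2+7\delta^2$, and likewise for $u'$. This proves (5).

The other two claims use the following implication for $a,b\ge0$:
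$$
a^2-b^2\le2\delta(a+b)+4\gamma(a^2+b^2)+28\delta^2\quad\Longrightarrow\quad a\le(1+8\gamma)b+10\delta . \tag{15}
$$
Indeed, since $4\gamma\le1/2$, the hypothesis gives $a^2-b^2\le4\delta(a+b)+16\gamma b^2+56\delta^2$. If $a-b>8\gamma b+10\delta$, then $a^2-b^2>4\delta(a+b)+16\gamma b^2+60\delta^2$, a contradiction.

Suppose $C\ge0$ on $\mathcal S$. Let $a=\sqrt{2\mathcal J(u)/\lambda}\ge\|u\|$ and $b=\sqrt{2\mathcal J(u')/\lambda}\ge\|u'\|$. By (5), the hypothesis of (15) holds. Its conclusion gives
$$
2\delta(a+b)\le4\delta b+4\gamma b^2+22\delta^2,\qquad 4\gamma(a^2+b^2)\le36\gamma b^2+100\delta^2 ,
$$
where we used $16\delta b\le4b^2+16\delta^2$ and $a^2\le8b^2+200\delta^2$. Thus $a^2-b^2\le4\delta b+40\gamma b^2+150\delta^2$. Multiplying by $\lambda/2$ and taking $u'=u^*$ proves (6).

Suppose instead that $C$ is $L_C$-Lipschitz on $\mathcal S$. The discrete Grönwall inequality gives $|x_N-x_N^*|\le\exp(L)(\|u\|+\|u^*\|)$. By (5), the hypothesis of (15) then holds for $a=\|u\|$ and $b=\|u^*\|$, with $\delta+L_C\exp(L)/\lambda$ in place of $\delta$. This gives the last claim. ∎

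### C. Proof of Theorem 2

Let $G$ equal $C$ on $\mathcal S$ and $+\infty$ elsewhere. Put $y^*=x_N^*$ and $w_i^*=(y^*-M_i(x_i^*))/\tau_i$, and define
$$
r=|y^*-y_0|,\qquad Q^2=\sum_{i\le N-2}\frac{\Delta_i\tau_i}{\tau_{i+1}}|u_i^*-w_i^*|^2 .
$$

**Separating the error.** Since $\nu=0$, each $M_i$ is the gradient of a convex function $\psi_i$. As $M_i$ is $K$-Lipschitz, $\psi_i^*$ is $1/K$-strongly convex.

Fix $i\le N-2$ and use the notation from the proof of Lemma 1. The map $\tilde M$ is curl-free and bijective. It is also monotone, because $\Psi$ is a convex combination of $\mathrm{id}$ and $M$. Hence $\tilde M=\nabla\tilde\psi$ with $\tilde\psi$ convex and $\nabla\tilde\psi^*=\tilde M^{-1}$. By (3),
$$
U_{i+1}(x',y)-\tilde U=f_i(x')+g_i(y),\qquad f_i=\frac{\psi_{i+1}-\tilde\psi}{\tau_{i+1}},\quad g_i=\frac{\psi_{i+1}^*-\tilde\psi^*}{\tau_{i+1}} .
$$
The function $f_i$ is $\varepsilon_i/\tau_{i+1}$-Lipschitz. By (14), $g_i$ is $\varepsilon_i/(\mu\tau_{i+1})$-Lipschitz.

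Repeat the summation in the proof of Theorem 1, using this identity together with (11) and (13). Strong convexity gives $F_0(x_0,y^*)-F_0(x_0,y_0)\ge\lambda r^2/(2K)$. Therefore
$$
\begin{aligned}
\frac{\mathcal J(u)-\mathcal J^*}\lambda\le{}&\sum_{i\le N-2}\frac{\varepsilon_i}{\tau_{i+1}}\Big(|x_{i+1}-x_{i+1}^*|+\frac{|y_i-y^*|}\mu\Big)\\
&-\frac{r^2}{2K}-\frac{Q^2}2+2\ell\big(\|u\|^2+\|u^*\|^2\big).
\end{aligned}\tag{16}
$$

**The targets move little.** Optimality of $y_i$ means $\lambda(x_i-z_i)/\tau_i\in\partial G(y_i)$. With $\bar z=\Psi_i(z_i)$, the update gives $x_{i+1}-\bar z=\frac{\tau_{i+1}}{\tau_i}(x_i-z_i)$. Hence
$$
\lambda\frac{x_{i+1}-\bar z}{\tau_{i+1}}\in\partial G(y_i),\qquad \lambda\frac{x_{i+1}-z_{i+1}}{\tau_{i+1}}\in\partial G(y_{i+1}).
$$
Monotonicity of $\partial G$ yields $\langle\bar z-z_{i+1},y_{i+1}-y_i\rangle\ge0$. With $z'=M_{i+1}^{-1}(y_i)$, strong convexity of $\psi_{i+1}^*$ and (14) give
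$$
\frac{|y_{i+1}-y_i|^2}K\le\langle z_{i+1}-z',y_{i+1}-y_i\rangle\le\langle\bar z-z',y_{i+1}-y_i\rangle\le\frac{\varepsilon_i}\mu|y_{i+1}-y_i| .
$$
Since $\sum_i\varepsilon_i\le A$, it follows that $|y_i-y^*|\le r+KA/\mu$ for all $i$.

**The trajectories stay close.** Let $\zeta_i=x_i^*-x_i$. For $j\le N-2$,
$$
\frac{\zeta_{j+1}}{\tau_{j+1}}=\frac{\zeta_j}{\tau_j}+\frac{\Delta_j}{\tau_j\tau_{j+1}}(y^*-y_j)+\frac{\Delta_j}{\tau_{j+1}}(u_j^*-w_j^*).
$$
We have $\sum_{j<i}\Delta_j/(\tau_j\tau_{j+1})=t_i/\tau_i$. By Cauchy–Schwarz, for $i\le N-1$,
$$
|\zeta_i|\le t_i(r+KA/\mu)+\sqrt{t_i\tau_i}\,Q\le r+KA/\mu+Q/2 .
$$
The terms of (16) other than the last are thus at most
$$
\begin{aligned}
&\Big(1+\frac1\mu\Big)A\Big(r+\frac{KA}\mu\Big)+\frac{AQ}2-\frac{r^2}{2K}-\frac{Q^2}2\\
&\qquad\le\Big[\frac K2\Big(1+\frac1\mu\Big)^2+\frac K\mu\Big(1+\frac1\mu\Big)+\frac18\Big]A^2 .
\end{aligned}
$$
The bracket is at most $2K(1+1/\mu)^2$, which proves (7). ∎

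### D. Proof of Theorem 3

Write $\Delta=1/N$, and take $v_N=0$ in all instances.

**(a)** Put
$$
b=\sqrt{2\mathcal J^*/\lambda},\qquad m^2=\sum_{i=0}^{N-1}\Delta\mu_{i+1}^2,\qquad g_i=\mu_{i+1}/m .
$$
Then $\|g\|=1$. Each $\mu_i$ lies between $\sigma$ and $1$, so $\Delta g_i^2\le\eta$. Let $n$ be the least index with $\pi:=\sum_{i<n}\Delta g_i^2\ge4\delta/b$. Then $\pi\le4\delta/b+\eta$, and
$$
\varphi^2:=\sum_{i=n}^{N-2}\Delta g_i^2\ge1-\frac{4\delta}b-2\eta>0,\qquad 0<\varphi\le1 .
$$

For each choice of sign, let $\xi_i=\pm\delta g_i/\varphi$ for $n\le i\le N-2$, and let $\xi_i=0$ otherwise. Define a model by $M_i(x)=\mu_ix+k_i$ and $v_i=(M_i-\mathrm{id})/\tau_i$ for $i\le N-1$, with $k_0=0$.

The slope of $v_i$ is $(\sigma-1)/(\tau_i+\sigma t_i)$, which is at most $L$ in absolute value. The slope of $\Psi_i$ is $\mu_i/\mu_{i+1}$. We can therefore choose the constants $k_{i+1}$ recursively so that
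$$
M_{i+1}\circ\Psi_i-M_i\equiv\mu_{i+1}\Delta\xi_i .
$$
For $i=N-1$ this identity holds automatically.

In both instances $e_i=|\xi_i|$, so they have the same $\varepsilon_i$ and $\|e\|=\delta$. Telescoping $M_i(x_i)$ gives
$$
x_N=m\Big(\sum_i\Delta g_iu_i\pm\delta\varphi\Big).
$$
Let $\mathcal S=\{x:|x|\ge m(b+\delta\varphi)\}$. In both instances the smallest feasible control has norm $b$, so the optimal value is $\mathcal J^*$.

The two instances share $v_0,\dots,v_n$, so the scheme chooses the same $u_0,\dots,u_{n-1}$ in both. By symmetry, assume $\sum_{i<n}\Delta g_iu_i\ge0$, and take the instance with the minus sign. Feasibility leaves two cases.

- If $\sum_i\Delta g_iu_i\ge b+2\delta\varphi$, then $\|u\|\ge b+2\delta\varphi$.
- If $\sum_i\Delta g_iu_i\le-b$, then $\sum_{i\ge n}\Delta g_iu_i\le-b$. Hence $\|u\|\ge b/\sqrt{1-\pi}\ge b(1+\pi/2)\ge b+2\delta$.

In either case the gap is at least $2\lambda b\delta\varphi\ge2\lambda b\delta\varphi^2$, which gives (8).

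**(b)** Let $n=N/2$. Take $v_i=0$ for $i\le n$, and $v_i\equiv\pm A$ for $n<i\le N-1$. The only nonzero consistency error is $\varepsilon_n=\tau_{n+1}A$. The total drift has size $D=A(1/2-1/N)\ge A/4$, and $\mathcal J^*=\lambda D^2/2$.

The controls $u_0,\dots,u_{n-1}$ do not depend on the sign. Choose the sign to agree with that of $\sum_{i<n}\Delta u_i$. Then $x_N=0$ forces $|\sum_{i\ge n}\Delta u_i|\ge D$, so $\|u\|^2\ge2D^2$. The gap is at least $\lambda D^2/2\ge\lambda A^2/32$.

For a randomized scheme, the law of $(u_i)_{i<n}$ is the same in the two instances. In each part, one fixed sign is therefore unfavorable with probability at least $1/2$. Since the gap is always nonnegative, half of the bound holds in expectation. ∎

### E. Proof of Proposition 2

Extend $C$ from $\mathcal S$ to the $L_C$-Lipschitz function $\bar C(x)=\inf_{y\in\mathcal S}\{C(y)+L_C|x-y|\}$, and put $W_i=\bar C\circ M_i$. For any feasible control,
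$$
\mathcal J=\Big[\frac\lambda2\Delta_0|u_0|^2+W_1(x_1)\Big]+\sum_{i=1}^{N-1}\Big[\frac\lambda2\Delta_i|u_i|^2+W_{i+1}(x_{i+1})-W_i(x_i)\Big].
$$
If $x$ is the $i$-th state of either trajectory and $u\in\mathbb R^d$, then
$$
|W_{i+1}(\Psi_i(x)+\Delta_iu)-W_i(x)|\le L_C\varepsilon_i+c_i\Delta_i|u| .
$$
Along $u^*$, minimizing over $|u_i|$ shows that the $i$-th summand is at least $-L_C\varepsilon_i-c_i^2\Delta_i/(2\lambda)$. Along $u^{\rm g}$, comparison with the control from (H2) shows that it is at most $L_C\varepsilon_i+(\lambda\kappa_i^2/2+c_i\kappa_i)\Delta_i$. The difference of these two bounds is the $i$-th term of (9).

It remains to compare the first brackets. If $x_1^*\in\widehat{\mathcal S}_1$, then $u_0^*$ is admissible in the first subproblem, so the greedy bracket is no larger than the optimal one. Otherwise, subtract $W_1(\Psi_0(x_0))$ from both and repeat the two estimates above with $\kappa_0$ and no consistency error. This gives $\Xi$. ∎

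### F. Proofs for Remarks 3 and 4

For Remark 3, start the proof of Theorem 1 at step $n$. It applies to every feasible $u'$ that vanishes before step $n$, so it suffices to construct a good such $u'$.

Let $a$ and $b$ be the norms of the parts of $u^*$ before step $n$ and from step $n$ on. Let $\zeta$ be the uncontrolled state at step $n$ minus $x_n^*$. Grönwall's inequality gives $|\zeta|\le\exp(Lt_n)\sqrt{t_n}\,a$. For $i\ge n$, set $x_i'=x_i^*+(\tau_i/\tau_n)\zeta$. Then $x_N'=x_N^*$ and $|u_i'-u_i^*|\le(1/\tau_n+L)|\zeta|$. Hence
$$
\|u'\|\le b+(1+L)\exp(Lt_n)\sqrt{t_n/\tau_n}\;a .
$$
By Cauchy–Schwarz, $\|u'\|^2\le\big(1+(1+L)^2\exp(2Lt_n)t_n/\tau_n\big)\|u^*\|^2$. Since $C\ge0$, the same factor bounds $\mathcal J(u')$ in terms of $\mathcal J^*$.

For Remark 4, the map $r\mapsto y$ is the proximal map of the convex function $K\tau_iG/\lambda$. Both it and $r\mapsto r-y$ are nonexpansive. The map $p\mapsto r$ has the symmetric Jacobian $KI-DM_i$, whose norm is at most $K-\mu_i$. One iteration is therefore a contraction in $p$ with factor $1-\mu_i/K$. The condition $\lambda(x_i-z_i)/\tau_i\in\partial G(y_i)$ says that $p=x_i-z_i$ is its fixed point, with $y=y_i$. ∎
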